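# The Principle of Available Information: An Axiomatic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov missing graph (MMG) of Yang and Chen imputes a connected set of missing variables from the records that observe this set and all of its neighbors. This choice, the principle of available information (PAI), discards every record that observes only part of the neighborhood. We ask whether the choice is forced. For categorical data, we show that PAI is the only rule that is local, recovers Markov distributions when missingness depends only on observed neighbors, and gives the same answer whether the imputed variables are recoded before or after imputation. For the complete graph, this characterizes Little's complete-case missing value assumption. The characterization is stable, with a constant of optimal order that does not depend on the number of imputed variables or their categories. For ordered variables it suffices to consider merging adjacent categories, unless the set is a single variable. Without locality, we show that the rules commuting with recoding are exactly the hot decks. Among the differentiable ones that recover Markov distributions, PAI estimates every submodel most efficiently.

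**Keywords:** imputation, identifying restriction, undirected graph, equivariance, hot deck

## 1 Introduction

Imputation requires an assumption that links unobserved values to observed ones. Many such identifying restrictions are available. They include the complete-case missing value assumption (CCMV; Little, 1993), the available-case restriction (Molenberghs et al., 1998), and no self-censoring (Shpitser, 2016; Sadinle and Reiter, 2017). Donor-based restrictions (Chen and Sadinle, 2019), pattern graphs (Chen, 2022), and tree graphs (Suen and Chen, 2026) supply whole families of them. None can be tested, so the choice among them rests mainly on subject knowledge (Yang et al., 2026).

Yang and Chen (2025) add a restriction based on an undirected graph. Their Markov missing graph (MMG) splits the missing variables of a record into connected components. Their principle of available information (PAI) then imputes each component from the records that observe the component and its neighbors. They prove that this recovers a graphical distribution when data are missing completely at random (MCAR). PAI itself is postulated, however, and despite its name it leaves data unused. A record that observes nine of the ten relevant variables contributes nothing. It is natural to ask what, if anything, distinguishes this set of records from all the others one could use.

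Our answer concerns recoding. Analysts routinely merge categories or cut a score at a threshold, and the result can depend on whether they transform before or after imputing (von Hippel, 2009). Requiring a statistical construction to commute with such maps is an established idea (McCullagh, 2002). The closest results come from outside the missing data literature. McConway (1981) and Aczél and Wagner (1980) obtained linear pools as the rules for combining distributions of one variable that commute with merging categories. Bloch and Fritz (2026) showed that the analogous requirement singles out the product measure when the distributions concern separate variables.

Missing data fall under neither case, because different response patterns report on overlapping sets of variables. We show that in this setting, recoding and recovery together exclude every partially observed record. We know of no earlier characterization of this kind for PAI or for CCMV.

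*Main Results.*

- Locality, recovery, and commutation with recoding characterize PAI (Theorem 1). The last two characterize CCMV (Corollary 2). No continuity or model form is assumed.
- The distance of a local rule from PAI is bounded by its sensitivity to recoding and its recovery error, with a constant of optimal order (Theorem 3).
- For ordered variables, merging adjacent categories suffices when the component has at least two variables. It does not suffice for a single variable with a neighbor (Theorem 4).
- We classify all rules that commute with recoding (Theorem 5). The connected components and donors of MMG then follow from recovery under MCAR (Theorem 6), and the weights of PAI follow from efficiency (Theorem 7).

*Outline.* Section 2 states the three requirements and the characterization. Section 3 weakens the requirements of recoding and recovery. Section 4 removes locality. Section 5 discusses the scope of the results. All proofs are in the Appendix.

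### 1.1 Notations and Graph Theory

Let $G$ be an undirected graph on $V=\{1,\dots,d\}$. For $s\subseteq V$, let $N(s)$ be the set of vertices outside $s$ that are adjacent to $s$, and let $\bar N(s)=s\cup N(s)$. Each variable $X_j$ takes values in a finite nonempty alphabet $\mathcal X_j$. A *Markov distribution* is a positive probability mass function $p(x)$ that factorizes over the cliques of $G$. We write $Q|_A$ for the marginal of a distribution $Q$ on the variables in $A$, and $\|\cdot\|$ for total variation distance.

The response pattern is $R\in\{0,1\}^d$. We identify a pattern $r$ with its set of observed variables and write $\bar r$ for the missing set. Let $Z_j=X_j$ if $R_j=1$ and $Z_j=\texttt{NA}$ otherwise. The observed-data distribution $P$ is the distribution of $Z$. We always assume that $P$ gives positive mass to every value of $Z$.

A *recoding* of $X_A$ is a family $\phi$ of surjections $\phi_j:\mathcal X_j\to\mathcal Y_j$, $j\in A$. It leaves $\texttt{NA}$ and all other variables unchanged. We write $\phi Q$ for the image of a distribution $Q$.

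Throughout, we fix a target record with pattern $r$ and observed values $x_r$, where $\bar r\neq\emptyset$. The alphabets of its observed variables are fixed and have at least two categories. An *imputation rule* $K$ assigns a probability distribution $K(P)$ on $\mathcal X_{\bar r}$ to every choice of alphabets for $X_{\bar r}$ and every $P$. A *component* is a connected component $s$ of the subgraph induced by $\bar r$. The *submodel* $K_s(P)$ is the marginal of $K(P)$ on $\mathcal X_s$.

## 2 Characterization of PAI

In this notation, MMG and PAI are the two statements

$$K(P)=\bigotimes_{s}K_s(P), \tag{1}$$

$$K_s(P)=\mathrm{PAI}_s(P):=P\big(X_s\in\cdot\mid X_{N(s)}=x_{N(s)},\ R_{\bar N(s)}=1\big). \tag{2}$$

We fix a component $s$ and consider three requirements on its submodel.

**(A1) Locality.** $K_s(P)$ depends on $P$ only through the distribution of $Z_{\bar N(s)}$.

**(A2) Recovery.** Suppose that $X$ has a Markov distribution $p$, and that for each pattern $r'$ the probability $\Pr(R=r'\mid X=x)$ is positive and depends on $x$ only through $x_{r'\cap N(s)}$. Then $K_s(P)=p(\cdot\mid x_{N(s)})$.

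**(A3) Recoding.** $K_s(\phi P)=\phi K_s(P)$ for every $P$ and every recoding $\phi$ of $X_s$.

Requirement (A1) limits the columns that the submodel may use, but it may use every row. In (A2), missingness is MCAR or is driven by observed neighbors, and $p(\cdot\mid x_{N(s)})$ is the true distribution of the missing values. Its MCAR case is the recovery property of Yang and Chen (2025, Theorem 5), whose proof uses only the Markov property. Requirement (A3) says that imputing and then recoding agrees with recoding and then imputing. It concerns only variables that the target record lacks.

**Theorem 1.** *A submodel satisfies (A1)–(A3) if and only if $K_s=\mathrm{PAI}_s$. Hence MMG with PAI is the only rule of the form (1) whose submodels satisfy (A1)–(A3).*

*If (A2) is required only for MCAR mechanisms, then $K_s(P)=\mathrm{PAI}_s(P)$ still holds whenever the neighbors appear MCAR. This means that the distributions of the observed neighbors, given the different values of $R_{\bar N(s)}$, are all marginals of one distribution of $X_{N(s)}$.*

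The second statement places no condition on the observed values of $X_s$, which may differ arbitrarily between patterns. Note also that a clique of $G$ meets at most one component. If (A1)–(A3) hold for every record, they therefore determine all clique marginals of the completed data, including all means, even without (1).

No requirement can be dropped in general. Using only complete cases as donors in (2) satisfies (A2) and (A3). Drawing each variable independently from its observed values satisfies (A1) and (A3). The next example satisfies (A1) and (A2).

**Example 1.** Let $G$ be the edge $X_1-X_2$ and let $r=00$. The available-case rule draws $X_1$ from all records that observe it, and then draws $X_2$ given $X_1$ from the complete cases. Suppose that both variables are binary and that patterns 11 and 10 are equally frequent. Among complete cases, let $X_1$ be fair and let $X_2$ copy $X_1$ with probability $0.9$. Under pattern 10, let $X_1=1$ with probability $0.9$.

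The rule imputes $X_2=1$ with probability $0.7(0.9)+0.3(0.1)=0.66$. If the categories of $X_1$ are merged first, this probability becomes $0.5$.

One might try to use pattern 10 without affecting $X_2$. With $P_{11}$ and $P_{10}$ denoting the distributions within patterns, the formula

$$P_{11}+\tfrac12\,(P_{10}-P_{11}|_1)\otimes P_{11}|_2$$

is correct under MCAR and commutes with recoding. But it gives mass $-0.05$ to $(0,1)$. By Theorem 1, no probability distribution can use pattern 10 and keep both properties.

### 2.1 Connections to CCMV

When $G$ is complete, (A1) is vacuous and every positive distribution is Markov. Theorem 1 then makes no reference to a graph.

**Corollary 2.** *CCMV, that is, $K(P)=P(X_{\bar r}\in\cdot\mid X_r=x_r,R=1)$, is the only rule that commutes with recodings of $X_{\bar r}$ and is correct for all positive distributions under all positive missing-at-random (MAR) mechanisms that do not involve $X_{\bar r}$.*

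CCMV is not correct under all MAR mechanisms, already for $d=2$ and $r=00$. Correctness under MAR is therefore incompatible with commutation with recoding.

## 3 Weaker Requirements

### 3.1 Stability

A rule might satisfy (A2) and (A3) only approximately. We show that this gives it little additional freedom.

The *local cell* of a record is $c=(A_c,z_c)$, where $A_c\subseteq s$ is the observed part of $s$ and $z_c$ is the value of $Z_{N(s)}$. The *local design* $D$ is the distribution of the cell. Recoding $X_s$ does not change it. Let $[z]\subseteq\mathcal X_{N(s)}$ be the set of completions of $z$, and let $\lambda$ be the distribution on $\mathcal X_{N(s)}$ that maximizes

$$\sum_c D(c)\log\lambda[z_c]. \tag{3}$$

This is the usual MAR fit to the neighbors. It is unique and positive (Lemma 8). Put

$$\gamma=1-\max_{k\in N(s)}\lambda\big(x_k\mid x_{N(s)\setminus k}\big)>0,\qquad T=\lceil 1/\gamma\rceil,$$

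with $\gamma=1$ if $N(s)=\emptyset$. Thus $\gamma$ is small only when one neighbor is nearly determined by the others.

For a fixed design $D$, define

$$\Delta=\sup_P\|K_s(P)-\mathrm{PAI}_s(P)\|,\qquad \varepsilon=\sup_{P,\phi}\|K_s(\phi P)-\phi K_s(P)\|.$$

The suprema run over all alphabets for $X_s$, all $P$ with design $D$, and all recodings of $X_s$. Let $\beta$ be the supremum of $\|K_s(P)-p(\cdot\mid x_{N(s)})\|$ over the distributions in (A2) with design $D$.

**Theorem 3.** *If $K_s$ satisfies (A1), then*

$$\max\{\varepsilon/2,\ \beta\}\ \le\ \Delta\ \le\ (4T+3)\,\varepsilon+(2T+1)\,\beta.$$

*For every design with $N(s)\ne\emptyset$, neither coefficient on the right can be replaced by a number smaller than $1/\gamma$.*

For example, if the neighbors are binary and $\lambda$ is uniform, then $\Delta\le 11\varepsilon+5\beta$, whatever the sizes of the graph and the component. A local rule with exact recovery that departs from PAI by $\Delta$ must have sensitivity to recoding at least $\Delta/11$.

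The proof uses additive secret sharing (Karnin et al., 1983). We attach to the variables in $s$ random labels whose sum is zero among the PAI donors. A record that lacks even one of these variables carries no information about the sum. Recovery forces the imputed labels to sum to zero, and this certifies that the imputed values could have come from a PAI donor.

### 3.2 Ordered Variables

For a test score, it may be unreasonable to demand commutation with arbitrary relabelings. The natural operation is *binning*, that is, recoding by nondecreasing maps.

**Theorem 4.** *Let the alphabets of $X_s$ be totally ordered, allow the rule to use the order, and require (A3) only for binnings. If $|s|\ge2$, then (A1)–(A3) still imply $K_s=\mathrm{PAI}_s$. If $|s|=1$ and $N(s)\neq\emptyset$, they do not.*

Theorem 4 extends to real-valued $X_s$ with categorical neighbors, provided each cell's distribution has full support, since a distribution is determined by its binnings.

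**Example 2.** Let $s=\{j\}$, and let $k$ attain the maximum in the definition of $\gamma$. Let $F_0$ be the distribution function of $X_j$ among the PAI donors. Let $F_*$ be its distribution function among records that observe $X_j$, lack $X_k$, and match the other neighbors. Then

$$F(t)=\min\{F_0(t),\ F_*(t)/(1-\gamma)\} \tag{4}$$

defines a local rule that satisfies (A2), commutes with binning, and differs from PAI.

## 4 Imputation without Locality

We now drop both (A1) and the factorization (1). Call a rule *equivariant* if $K(\phi P)=\phi K(P)$ for all $P$ and all recodings $\phi$ of $X_{\bar r}$.

### 4.1 Hot-Deck Representation

In this section, the *cell* of a record is $c=(A_c,z_c)$, where $A_c$ is its observed part of $\bar r$ and $z_c$ is its value of $Z_r$. The *design* $D$ is the distribution of this cell. Let $P_c$ be the distribution of $X_{A_c}$ within cell $c$.

A *donor plan* $\sigma$ is a partition of $\bar r$ into blocks, together with a cell $c(B)$ for each block $B$ such that $B\subseteq A_{c(B)}$. The plan copies each block from an independent random record in its cell, which gives the distribution

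$$H_\sigma(P)=\bigotimes_{B\in\sigma}P_{c(B)}|_B.$$

Choosing a plan at random is a population version of hot-deck imputation (Andridge and Little, 2010).

**Theorem 5.** *A rule is equivariant if and only if*

$$K(P)=\sum_\sigma w_\sigma(D)\,H_\sigma(P),$$

*where $w(D)$ is a probability distribution on plans that depends only on the design. The weights are unique.*

The proof works for any finite family of cells. For positive distributions on finite sets, it thus covers both the linear pools of McConway (1981), where there is one variable, and the products of Bloch and Fritz (2026), where each source reports a different variable.

### 4.2 Recovery under MCAR

Call a plan *admissible* if every component $s$ lies inside one block and the cell of that block records $X_{N(s)}=x_{N(s)}$.

**Theorem 6.** *Let $D$ be the design generated by a Markov distribution $p$ and a positive MCAR mechanism. For an equivariant rule, the following are equivalent.*

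1. *Under this mechanism, $K(P)=p'(\cdot\mid x_r)$ for every Markov distribution $p'$, on any alphabets for $X_{\bar r}$, with $p'|_r=p|_r$.*
2. *Every plan with $w_\sigma(D)>0$ is admissible.*

Thus each connected set of missing variables must be copied whole from one donor, and that donor must observe and match the entire boundary. These are exactly the donors that PAI allows.

**Example 3.** Take the graph with edges $12,13,23,24,45$ and the pattern $r=00110$, as in Yang and Chen (2025). The components are $\{1,2\}$ and $\{5\}$. An admissible plan copies $(X_1,X_2)$ from one donor that matches $(x_3,x_4)$. It copies $X_5$ either from the same donor or from a second one that matches $x_4$. No record with pattern $11101$ can supply $X_1$, even though it observes $X_1$ and both neighbors of $X_1$.

### 4.3 Efficiency Theory

For a single submodel, the remaining freedom lies in the weights given to the eligible donors. Let $\widehat P_n$ be the empirical distribution of $n$ independent records. It is positive with probability tending to one.

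**Theorem 7.** *Let $K$ be equivariant, differentiable in $P$ for each choice of alphabets, and satisfy the conditions of Theorem 6. Fix a component $s$, let $q=p(\cdot\mid x_{N(s)})$ on $\mathcal X_s$, and let $a_c$ be the total weight of the plans that take $s$ from cell $c$. Under $p$ and the MCAR mechanism,*

$$\sqrt n\,\{K_s(\widehat P_n)-q\}\Rightarrow \mathcal N\big(0,\ v\,\{\operatorname{diag}(q)-qq^T\}\big),$$

*where*

$$v=\sum_c\frac{a_c^2}{D(c)}\ \ge\ \frac{1}{P(R_{\bar N(s)}=1,\ X_{N(s)}=x_{N(s)})}.$$

*Equality holds if and only if $K_s=\mathrm{PAI}_s$ on all distributions with design $D$.*

Theorem 7 is a second characterization of PAI, with efficiency in place of locality. It gives a precise sense in which PAI does use all the available information.

## 5 Discussion

PAI is the unique local submodel that satisfies recovery and is unaffected by the order of recoding and imputation. This does not show that PAI is true, and an analyst may have good reasons to give up (A3). In Example 1, the dependence on the coding of $X_1$ arises because $X_1$ serves as an auxiliary variable for $X_2$. Our results show that every local rule with recovery that uses partially observed records has some dependence on coding, and Theorem 3 bounds it from below.

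Yang and Chen (2025) suggest restricting PAI to donors whose patterns resemble that of the target. At MCAR designs, Theorem 6 shows that reweighting the PAI donors is the only equivariant way to vary a submodel while keeping recovery. Theorem 7 shows that no differentiable reweighting estimates the submodel more precisely. It does not claim optimality for every downstream parameter.

The results have two main limits. First, a rule must be defined for all finite alphabets, because the proofs refine the categories. Second, we assume categorical neighbors and a positive observed-data distribution. Continuous neighbors and structurally absent patterns are not covered.

## Appendix A. Cells and Tables

In this appendix and in Sections B.1 and B.2, we fix a component $s$, the alphabets outside $s$, and a local design $D$. Put $m=|s|$ and $b=x_{N(s)}$, and denote the cell $(s,b)$ by $0$.

The first lemma is a special case of the existence of MAR representations (Gill et al., 1997). We include the short proof.

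**Lemma 8.** *The function (3) has a unique maximizer $\lambda$. It is positive, and it is the only positive distribution satisfying*

$$\sum_{c:\ y\in[z_c]}\frac{D(c)}{\lambda[z_c]}=1\qquad\text{for all }y\in\mathcal X_{N(s)}. \tag{5}$$

*Proof.* Each term of (3) is concave and nonpositive, and $\log\lambda(y)$ occurs with a positive coefficient for every $y$. Hence (3) is strictly concave and tends to $-\infty$ at the boundary of the simplex. Its unique maximizer is the unique positive distribution at which the left side of (5) is constant in $y$. Multiplying by $\lambda(y)$ and summing shows that the constant is $1$. ∎

For a given $y$, the cells with $y\in[z_c]$ correspond bijectively to the values of $R_{\bar N(s)}$. So $g(c)=D(c)/\lambda[z_c]$ defines a positive mechanism for $R_{\bar N(s)}$ that depends only on observed neighbors. We complete it by drawing the other response indicators as independent fair coins. It produces the design $D$ whenever $X_{N(s)}\sim\lambda$.

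If the neighbors appear MCAR with common distribution $\lambda'$, then $\lambda'$ is positive and $D(c)/\lambda'[z_c]$ is the probability of the pattern of $c$. Then $\lambda'$ satisfies (5), so $\lambda'=\lambda$ and the mechanism $g$ is MCAR.

A *table* is a family $\mathbf P=(P_c)$ of positive distributions on the sets $\mathcal X_{A_c}$. Together with $D$, it determines the distribution of $Z_{\bar N(s)}$. Every table arises from a positive $P$, as one sees by adding independent columns. Under (A1) we may therefore write $K_s(\mathbf P)$, and we have $\mathrm{PAI}_s(\mathbf P)=P_0$.

A table is *Markov* if it comes from a distribution in (A2) with design $D$. It is *coherent* if, for some positive kernel $\kappa$ from $\mathcal X_{N(s)}$ to $\mathcal X_s$,

$$P_c=\sum_y\lambda(y\mid[z_c])\,\kappa(\cdot\mid y)|_{A_c}\qquad\text{for all }c. \tag{6}$$

Let $\theta_c=\lambda(b\mid[z_c])$. For positive distributions $Q_0,Q_1$ on $\mathcal X_s$, take $\kappa(\cdot\mid b)=Q_0$ and $\kappa(\cdot\mid y)=Q_1$ for $y\ne b$. This gives the coherent table

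$$\mathbf C(Q_0,Q_1)_c=\{\theta_cQ_0+(1-\theta_c)Q_1\}|_{A_c}.$$

We have $\theta_0=1$ and

$$\theta_c\le1-\gamma\qquad\text{if }A_c=s\text{ and }c\ne0. \tag{7}$$

Indeed, for such a cell either $b\notin[z_c]$, or some neighbor $k$ is missing and $[z_c]$ contains every $y$ that agrees with $b$ outside $k$.

The next lemma shows that recoding removes any benefit from the graph structure inside a component.

**Lemma 9.** *Every Markov table is coherent. Every coherent table is a recoding of a Markov table generated by the mechanism $g$. For ordered alphabets, the recoding can be taken to be a binning.*

*Proof.* Consider a distribution in (A2) with design $D$ and $X_{N(s)}\sim\lambda'$. Its mechanism gives cell $c$ a probability $g'(c)$ that is the same for all $y\in[z_c]$. Thus $D(c)=g'(c)\lambda'[z_c]$, so $\lambda'$ satisfies (5) and equals $\lambda$. Equation (6) follows with $\kappa(x_s\mid y)=p(x_s\mid y)$.

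Now take a coherent table. Let $\mu(x_s,y)=\lambda(y)\kappa(x_s\mid y)$, a positive distribution on $\Omega=\mathcal X_{\bar N(s)}$. Choose a rooted spanning tree of $s$ in $G$, and attach each $k\in N(s)$ as a leaf to one of its neighbors in $s$. For $\eta\in(0,1)$, generate variables down this tree as follows.

- The root takes a value in $\Omega$ with distribution $\nu$.
- Every other $j\in s$ copies its parent's value with probability $1-\eta$, and is otherwise uniform on $\Omega$.
- Every $k\in N(s)$ copies coordinate $k$ of its parent's value with probability $1-\eta$, and is otherwise uniform on $\mathcal X_k$.

Recode the variable at $j\in s$ by $\phi_j(\omega)=\omega_j$. The recoded vector on $\bar N(s)$ has distribution $\nu M_\eta$, where $M_\eta$ is a stochastic matrix that tends to the identity as $\eta\to0$. For small $\eta$, the vector $\nu=\mu M_\eta^{-1}$ is positive and sums to one.

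With this $\nu$, and with independent uniform variables outside $\bar N(s)$, we obtain a Markov distribution with $X_{N(s)}\sim\lambda$. Under the mechanism $g$, its table recodes to (6). Finally, at vertex $j$ we may order $\Omega$ so that $\phi_j$ is nondecreasing. ∎

## Appendix B. Proofs

### B.1 Proof of Theorems 1 and 3

PAI satisfies (A1) by definition. It satisfies (A2) because $R$ and $X_s$ are then independent given $X_{N(s)}$. It satisfies (A3) because the conditioning event in (2) does not involve the values of $X_s$. Consequently $\beta\le\Delta$ and $\varepsilon\le2\Delta$.

For the upper bound, put $\alpha=2\varepsilon+\beta$. By Lemma 9, $\|K_s(\mathbf Q)-Q_0\|\le\varepsilon+\beta$ for every coherent table $\mathbf Q$. Hence, for any table $\widetilde{\mathbf P}$,

$$\phi\widetilde{\mathbf P}=\mathbf Q\text{ is coherent}\quad\Longrightarrow\quad\|\phi K_s(\widetilde{\mathbf P})-Q_0\|\le\alpha. \tag{8}$$

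**The refined table.** Fix a table $\mathbf P$ and $\eta\in(0,1)$. Extend each $P_c$ to a positive distribution $\bar P_c$ on $\mathcal X_s$. Let $U$ be uniform on $\mathbb Z_{m+1}^s$, and let $U_0$ be uniform on the vectors with sum zero. Then $U_0|_A=U|_A$ for every proper subset $A$ of $s$.

For each cell $c$, we define a random vector $W=(W_j)_{j\in s}$ with

$$W_j=(X_j,X_j',\tau_j,Y_j^1,\dots,Y_j^T)\in\mathcal X_j^2\times\{1,\dots,T\}\times\mathbb Z_{m+1}^T.$$

With probability $\eta$, draw $X\sim\bar P_c$, $X'\sim P_0$, and all other coordinates uniformly, all independently. With probability $1-\eta$, proceed as follows.

1. Draw $X\sim\bar P_c$. Set $X'=X$ if $c=0$. Otherwise draw $X'\sim P_0$ independently.
2. Independently draw $\xi$ uniformly on the circle $\mathbb R/\mathbb Z$. Set every $\tau_j$ equal to the index $t$ for which $\xi\in[(t-1)/T,\,t/T)$.
3. Given these variables, draw the vectors $Y^t$ independently. Use $U$ if $\xi$ lies in the half-open arc of length $1-\theta_c$ starting at $(t-1)/T$, and use $U_0$ otherwise.

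Let $\widetilde P_c$ be the distribution of $W_{A_c}$. The first branch makes $\widetilde{\mathbf P}$ positive.

**Four recodings.** The recoding $W_j\mapsto X_j$ gives $\mathbf P$. The recoding $W_j\mapsto X_j'$ gives $\mathbf C(P_0,P_0)$. For each $t$, the recoding $W_j\mapsto Y_j^t$ gives $\mathbf C(U_\eta,U)$, where $U_\eta=(1-\eta)U_0+\eta U$.

Put $I_j^t=1\{X_j\ne X_j',\ \tau_j=t\}$. We claim that $W_j\mapsto Y_j^t+I_j^t$ also gives $\mathbf C(U_\eta,U)$. Condition on the branch and on all variables other than the $Y$'s. It suffices to show that either $I^t=0$ or $Y^t_{A_c}$ is uniform.

In the first branch, $Y^t$ is uniform. In the second branch there are three cases.

- If $c=0$, then $I^t=0$.
- If $A_c\ne s$, then $Y^t_{A_c}$ is uniform under both $U$ and $U_0$.
- If $A_c=s$ and $c\ne0$, then $I^t\neq0$ requires $\xi\in[(t-1)/T,t/T)$. By (7), $1-\theta_c\ge1/T$, so $Y^t\sim U$.

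This proves the claim.

**Conclusion.** Now draw $W$ from the imputed distribution $K_s(\widetilde{\mathbf P})$. By (8), for each $t$,

$$\Pr\Big(\sum_jY_j^t\ne0\Big)\le\alpha+\eta,\qquad \Pr\Big(\sum_j(Y_j^t+I_j^t)\ne0\Big)\le\alpha+\eta.$$

If both sums vanish, then $\sum_jI_j^t\equiv0\pmod{m+1}$. There are only $m$ indicators, so all of them vanish. Since $X\ne X'$ implies $I^t\ne0$ for some $t$, we get $\Pr(X\ne X')\le2T(\alpha+\eta)$.

The distribution of $X$ is within $\varepsilon$ of $K_s(\mathbf P)$, and that of $X'$ is within $\alpha$ of $P_0$. Therefore

$$\|K_s(\mathbf P)-P_0\|\le\varepsilon+\alpha+2T(\alpha+\eta).$$

Letting $\eta\to0$ gives the upper bound in Theorem 3.

The case $\varepsilon=\beta=0$, applied to every design, gives Theorem 1. We used recovery only under the mechanism $g$, which is MCAR when the neighbors appear MCAR. This gives the second statement of Theorem 1. Corollary 2 is the case $s=\bar r$, $N(s)=r$.

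**Sharpness.** Let $*$ be the cell that observes $s$, lacks a neighbor attaining the maximum in $\gamma$, and matches the other neighbors. Then $\theta_*=1-\gamma$, so $\|P_*-P_0\|\le\gamma$ on coherent tables. The rule $K_s(\mathbf P)=P_*$ has $\varepsilon=0$, $\beta\le\gamma$, and $\Delta=1$.

Next, take the rule that returns $P_0$ on coherent tables and $P_*$ on all others. It has $\beta=0$ and $\Delta=1$. Recoding preserves coherence, so a discrepancy arises only when a table becomes coherent after recoding. That discrepancy is at most $\gamma$. Thus $\varepsilon\le\gamma$. ∎

### B.2 Proof of Theorem 4

By Lemma 9, $K_s(\mathbf P)=P_0$ on coherent tables.

We first derive a monotonicity property. An argument of this kind also appears in Bloch and Fritz (2026). Let $X_j$ be binary, and let $y$ denote values of the other variables. Write $\mathbf P\prec_j\mathbf P'$ if the two tables agree after summing out $X_j$, and $P_c(0,y)<P_c'(0,y)$ for all $y$ and all cells with $j\in A_c$. Then

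$$\mathbf P\prec_j\mathbf P'\quad\Longrightarrow\quad K_s(\mathbf P)(0,y)\le K_s(\mathbf P')(0,y)\ \text{ for all }y. \tag{9}$$

To see this, give $X_j$ three ordered categories with masses $P_c(0,y)$, $P_c'(0,y)-P_c(0,y)$, and $P_c'(1,y)$. The tables $\mathbf P$ and $\mathbf P'$ are the two binary binnings of this positive table, and (9) follows.

Binning all other variables to a point shows that $K_s(\mathbf P)(X_j=0)$ is a function $f_j(u,\mathbf v)$. Here $u=P_0(X_j=0)$, and $v_c=P_c(X_j=0)$ for the cells $c\neq0$ with $j\in A_c$.

**Step 1: marginals near the diagonal.** Put $\vartheta_c=\theta_c2^{-|s\setminus A_c|}$. By (7), $\vartheta_c<1$ for $c\neq0$. Let $O_j$ be the set of points $(u,\mathbf v)$ in the open unit cube with

$$\vartheta_cu<v_c<\vartheta_cu+1-\vartheta_c\qquad\text{for all }c.$$

This set is open and convex, and it contains the diagonal $v_c\equiv u$. We show that $f_j=u$ on $O_j$.

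Realize $(u,\mathbf v)$ by a table $\mathbf P$ in which the other variables are independent fair bits, independent of $X_j$. Fix $y\in\{0,1\}^{s\setminus j}$. Let $Q_0,Q_1$ have uniform marginals on $s\setminus j$. Set $Q_0(X_j=0\mid y)=u+\eta$, and set every other conditional probability of $X_j=0$ under $Q_0$ and $Q_1$ to $1-\eta$.

For small $\eta$, every conditional probability of $X_j=0$ in cell $c$ of $\mathbf C(Q_0,Q_1)$ is at least $\vartheta_c(u+\eta)+(1-\vartheta_c)(1-\eta)$. Hence $\mathbf P\prec_j\mathbf C(Q_0,Q_1)$ for small $\eta$, and (9) gives $K_s(\mathbf P)(0,y)\le(u+\eta)2^{1-m}$. Letting $\eta\to0$ and summing over $y$ gives $f_j\le u$. Exchanging the roles of $0$ and $1$ gives $f_j\ge u$.

**Step 2: from marginals to the joint distribution.** Suppose that, for each $j$, $f_j=u$ on an open convex set $O_j$ containing the diagonal. We show that $K_s(\mathbf P)=P_0$ whenever every binary binning of every $X_j$ has its marginals in $O_j$.

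A joint distribution function can be read off from binnings at thresholds. So we may assume that each alphabet has at most two categories. Fix $P_0$. The tables satisfying the condition form an open convex set of values of $(P_c)_{c\ne0}$, and this set contains $\mathbf C(P_0,P_0)$. It suffices to show that $K_s$ is locally constant on it.

Take a table in this set, and let $\mathbf P^1,\mathbf P^2$ be sufficiently close to it and agree after summing out a binary variable $X_j$. In the cells with $j\in A_c$, set

$$P_c'(0,y)=\max\{P_c^1(0,y),P_c^2(0,y)\}+\eta,$$

and keep all marginals off $j$ unchanged. For small $\eta$, this defines a positive table whose $j$-marginals lie in $O_j$.

By (9), the differences $K_s(\mathbf P')(0,y)-K_s(\mathbf P^i)(0,y)$ are nonnegative. Since $f_j=u$ on $O_j$, they sum to $\eta\,|\mathcal X_{s\setminus j}|$. Letting $\eta\to0$ gives $K_s(\mathbf P^1)(0,y)=K_s(\mathbf P^2)(0,y)$. The imputed marginals off $j$ also agree, by binning $X_j$ to a point. Thus $K_s(\mathbf P^1)=K_s(\mathbf P^2)$.

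Finally, expand an arbitrary small perturbation of each $P_c$ in the functions $\prod_{j\in B}(-1)^{x_j}$, where $B$ ranges over nonempty sets of binary variables in $A_c$. Group the terms by $j=\min B$. Each group vanishes after summing out $X_j$. The perturbation is therefore a sequence of at most $m$ moves of the preceding kind, which proves local constancy.

**Step 3: all marginals.** Let $m\ge2$, and take any $(u,\mathbf v)$. Choose $v<1$ larger than $u$ and all $v_c$. Realize $(u,\mathbf v)$ by a table $\mathbf P$ in which another variable $X_k$ is uniform on $\{1,\dots,L\}$ and independent of $X_j$, while the remaining variables are constant.

For $y\in\{1,\dots,L\}$ and $0<\eta<v-u$, define $\mathbf P^y$ by changing the conditional probability of $X_j=0$. In cells $c\ne0$ with $j\in A_c$, set it to $v$. In cell $0$, set it to

$$u+\eta\ \text{ if }X_k=y,\qquad v+\frac{v-u-\eta}{L-1}\ \text{ otherwise}.$$

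For large $L$, this table is positive and $\mathbf P\prec_j\mathbf P^y$. Its one-dimensional marginals agree across cells, so Steps 1 and 2 give $K_s(\mathbf P^y)=P_0^y$.

By (9), $K_s(\mathbf P)(0,y)\le(u+\eta)/L$. Summing over $y$ and letting $\eta\to0$ gives $f_j\le u$. The reverse inequality follows by exchanging $0$ and $1$. We can now apply Step 2 with every $O_j$ equal to the whole open cube. This proves the theorem for $m\ge2$.

**The exception.** The function (4) is nondecreasing and equals $1$ at the largest category, so it is a distribution function. It is local. It commutes with binning because it is computed separately at each threshold and $\gamma$ depends only on the design.

On coherent tables, $F_*\ge(1-\gamma)F_0$ by (6), so $F=F_0$. By Lemma 9, (A2) holds. The rule differs from PAI on any table with $F_*(t)<(1-\gamma)F_0(t)$ for some $t$. ∎

### B.3 Proof of Theorem 5

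Each $H_\sigma$ is equivariant, and recoding does not change $D$. This proves sufficiency.

For necessity, fix $D$ and first let all variables in $\bar r$ be binary. Parameterize the distributions $P_c$ by

$$u_{c,B}=P_c(X_j=1\text{ for all }j\in B),\qquad\emptyset\ne B\subseteq A_c.$$

By inclusion–exclusion, this identifies the positive families $(P_c)$ with an open convex set $\mathcal U$. Let $F(u)$ be the imputed probability that all variables equal $1$.

**Linearity.** We apply the Cauchy-equation argument of McConway (1981) one variable at a time. Fix $j$ and all coordinates $u_{c,B}$ with $j\notin B$. The other coordinates are an invertible linear function of the numbers

$$t_{c,y}=P_c(X_j=1,\ X_{A_c\setminus j}=y),\qquad j\in A_c.$$

These range over the open box $0<t_{c,y}<P_c(X_{A_c\setminus j}=y)$.

Suppose that $t$, $t'$, and $t+t'$ lie in the box. Give $X_j$ three categories, with masses $t$, $t'$, and the remainder. Recode it as the indicator of the first category, of the second, and of their union. Equivariance gives $F(t+t')=F(t)+F(t')$.

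For $t$ in the positive orthant, $nF(t/n)$ is therefore the same for all large integers $n$. This extends $F$ additively to the orthant, and then by differences to the whole space. The extension is nonnegative on an open set, so it is linear. Thus, for each $j$, $F$ is linear in the group of coordinates $(u_{c,B})_{B\ni j}$.

**Polynomial form.** In particular, $F$ is affine in each single coordinate on every open coordinate box in $\mathcal U$. It is therefore a polynomial on each such box. The polynomials agree on overlaps and $\mathcal U$ is connected, so $F$ is one polynomial. By linearity in each group, every monomial contains, for each $j$, exactly one factor with $j\in B$. Such monomials correspond to plans, so

$$F(u)=\sum_\sigma w_\sigma\prod_{B\in\sigma}u_{c(B),B} \tag{10}$$

with unique real coefficients.

**Nonnegativity.** The polynomial (10) is nonnegative on the closure of $\mathcal U$. Fix a plan $\sigma$ with $\ell$ blocks. Let $P_c$ put mass $\eta$ on the indicator vector of each block assigned to $c$, and the remaining mass on zero. Then $u_{c,B}=\eta$ if $B$ lies in a block assigned to $c$, and $u_{c,B}=0$ otherwise. Every other plan with a nonzero monomial has more than $\ell$ blocks. So (10) equals $w_\sigma\eta^\ell+O(\eta^{\ell+1})$, and $w_\sigma\ge0$.

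**General alphabets.** If all alphabets have at least two categories, recode each $X_j$ as $1\{X_j=x_j\}$. Then (10) gives the claimed formula at $x_{\bar r}$. A one-point alphabet is a recoding of an independent fair bit, so the formula holds in that case too. Summing over $x_{\bar r}$ gives $\sum_\sigma w_\sigma=1$. ∎

### B.4 Proof of Theorem 6

A Markov distribution satisfies

$$p'(x_{\bar r}\mid x_r)=\prod_sp'(x_s\mid x_{N(s)}). \tag{11}$$

Under MCAR, $P_c|_B$ is an average of $p'(x_B\mid x_r')$ over the values $x_r'$ compatible with $c$. For an admissible plan, each block $B$ is a union of components, and all these values agree with $x_r$ on their neighbors. By (11), $H_\sigma(P)=p'(\cdot\mid x_r)$. Thus statement 2 implies statement 1.

Conversely, assume statement 1. We enlarge the alphabets of missing variables in two ways. Each multiplies $p$ by a positive factor on one edge, so it gives a Markov distribution with the same marginal on $r$.

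First let $j,k\in\bar r$ be adjacent. Append to $X_j,X_k$ signs $\xi_j,\xi_k\in\{-1,1\}$, independent of $X$, with distribution $(1+\xi_j\xi_k/2)/4$. The true conditional mean of $\xi_j\xi_k$ is $1/2$. A plan gives $1/2$ if $j,k$ share a block, and $0$ otherwise. Hence every plan of positive weight puts them in one block. It follows that each component lies in one block.

Next let $j\in\bar r$ be adjacent to $k\in r$. Append to $X_j$ a sign with $\mathbb E(\xi_j\mid X)=\frac12\,1\{X_k=x_k\}$. Its true conditional mean is $1/2$. A plan that takes $j$ from cell $c$ gives $\frac12\Pr(X_k=x_k\mid c)\le\frac12$. Since $p$ is positive and $X_k$ has at least two categories, equality requires that $c$ records $X_k=x_k$. Every plan of positive weight is therefore admissible. ∎

### B.5 Proof of Theorem 7

The monomials in (10) are linearly independent on $\mathcal U$. So each $w_\sigma(D)$ is a fixed linear combination of values of the rule at finitely many binary families $(P_c)$. For a fixed family, $P$ is linear in $D$. Hence $w_\sigma$ is differentiable.

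Let $\widehat D$ be the empirical design. Theorem 5 gives

$$K_s(\widehat P_n)-q=\sum_\sigma w_\sigma(\widehat D)\,\{H_\sigma(\widehat P_n)|_s-q\}.$$

If $w_\sigma(D)=0$, then $D$ is an interior minimum of the nonnegative function $w_\sigma$. Its derivative vanishes there, so $w_\sigma(\widehat D)=o_P(n^{-1/2})$.

All other plans are admissible. They take $s$ from the set $\mathcal E$ of cells that observe $s$ and record $x_{N(s)}$. For $c\in\mathcal E$, we have $P_c|_s=q$ by (11). Therefore

$$K_s(\widehat P_n)-q=\sum_{c\in\mathcal E}a_c\,(\widehat P_c|_s-q)+o_P(n^{-1/2}).$$

The cells are disjoint. By the multinomial central limit theorem, the vectors $\sqrt n(\widehat P_c|_s-q)$ converge jointly to independent centered Gaussian vectors with covariances $\{\operatorname{diag}(q)-qq^T\}/D(c)$. This gives the stated limit.

By the Cauchy–Schwarz inequality,

$$1=\Big(\sum_{c\in\mathcal E}a_c\Big)^2\le v\,D(\mathcal E),\qquad D(\mathcal E)=P(R_{\bar N(s)}=1,\ X_{N(s)}=x_{N(s)}).$$

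Equality holds exactly when $a_c=D(c)/D(\mathcal E)$ on $\mathcal E$. On all distributions with design $D$, we have

$$K_s=\sum_{c\in\mathcal E}a_c\,P_c|_s,\qquad \mathrm{PAI}_s=\sum_{c\in\mathcal E}\frac{D(c)}{D(\mathcal E)}\,P_c|_s.$$

Since the $P_c$ vary freely, the two agree exactly when these weights agree. ∎

## References

J. Aczél and C. Wagner. A characterization of weighted arithmetic means. *SIAM Journal on Algebraic and Discrete Methods*, 1(3):259–260, 1980.

R. R. Andridge and R. J. A. Little. A review of hot deck imputation for survey non-response. *International Statistical Review*, 78(1):40–64, 2010.

V. Bloch and T. Fritz. Naturality characterizes product measures and relative product measures. arXiv:2609.15909, 2026.

Y.-C. Chen. Pattern graphs: a graphical approach to nonmonotone missing data. *The Annals of Statistics*, 50(1):129–146, 2022.

Y.-C. Chen and M. Sadinle. Nonparametric pattern-mixture models for inference with missing data. arXiv:1904.11085, 2019.

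R. D. Gill, M. J. van der Laan, and J. M. Robins. Coarsening at random: characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics*, pages 255–294. Springer, 1997.

E. D. Karnin, J. W. Greene, and M. E. Hellman. On secret sharing systems. *IEEE Transactions on Information Theory*, 29(1):35–41, 1983.

R. J. A. Little. Pattern-mixture models for multivariate incomplete data. *Journal of the American Statistical Association*, 88(421):125–134, 1993.

K. J. McConway. Marginalization and linear opinion pools. *Journal of the American Statistical Association*, 76(374):410–414, 1981.

P. McCullagh. What is a statistical model? *The Annals of Statistics*, 30(5):1225–1310, 2002.

G. Molenberghs, B. Michiels, M. G. Kenward, and P. J. Diggle. Monotone missing data and pattern-mixture models. *Statistica Neerlandica*, 52(2):153–161, 1998.

M. Sadinle and J. P. Reiter. Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika*, 104(1):207–220, 2017.

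I. Shpitser. Consistent estimation of functions of data missing non-monotonically and not at random. *Advances in Neural Information Processing Systems*, 29, 2016.

D. Suen and Y.-C. Chen. Modeling multivariate missingness with tree graphs and conjugate odds. arXiv:2602.16992, 2026.

P. T. von Hippel. How to impute interactions, squares, and other transformed variables. *Sociological Methodology*, 39(1):265–291, 2009.

Y. Yang and Y.-C. Chen. Markov missing graph: a graphical approach for missing data imputation. arXiv:2509.03410, 2025.

Y. Yang, Y. Zhang, X. Shen, and Y.-C. Chen. Emputation: identification-guided neural imputation framework. arXiv:2607.05279, 2026.
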